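# Importance Sampling Without the Covariance: Constant-Factor Optimal Subspace Selection in Low-Rank Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

Low-rank optimizers choose a rank-$r$ subspace for an $m\times n$ gradient and reuse it on later minibatches. The sampling law that minimizes the variance of the reused sketch is known. However, it is defined through the $m\times m$ noise covariance $C$, which for a square layer is as large as a full optimizer state. We show that $C$ need not be stored. For i.i.d. noise bounded in operator norm, we give a one-pass sampler with $O(r(m+n))$ memory. For every spectral profile, rank and sample budget, its worst-case variance is within an absolute constant of the best achievable with unlimited memory. With an explicit polynomial number of samples, it is within a constant of the sampler that knows $C$. Combined with minibatch SGD, it finds an $\epsilon$-stationary point of a smooth objective using $O\big(L\Delta(\operatorname{tr}C+(\operatorname{tr}C^{1/2})^2/r)\epsilon^{-4}\big)$ minibatches plus lower-order terms, and $m$ enters only those terms. For small $\epsilon$ and sufficiently wide layers, this is optimal among methods that read gradients through left sketches of average rank $r$. Data-independent subspaces can be slower by a factor of order $m/r$.

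## 1 Introduction

Low-rank optimizers save memory by keeping their state in a rank-$r$ subspace that is refreshed periodically. GaLore [1] uses the leading singular vectors of a minibatch gradient. Flora [2] and GoLore [3] use random subspaces. Zhang et al. [4] observed that the dominant subspace freezes during pretraining. Their remedy, SARA, samples singular vectors with probabilities proportional to the singular values.

SARA beats both alternatives in the experiments of [4], but the accompanying theorem does not explain why. Its bound is that of GoLore with $r/m$ replaced by the smallest inclusion probability, which is at most $r/m$. This leaves a basic question open:

> *How should a subspace be chosen when it will be used on gradients that have not yet been seen?*

Two partial answers are known. ATOMO [5] and PLUMAGE [6] minimize variance for the gradient whose SVD was taken. As [6] points out, that guarantee is lost once the subspace is reused. Li et al. [7] find the optimal law for a reused subspace: sample eigenvectors of the covariance with probabilities proportional to the square roots of the eigenvalues, capped at one. This law requires the covariance, and storing it gives up the memory that projection was meant to save. The remaining question is therefore:

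> *Can optimal importance sampling be carried out within the memory of a low-rank optimizer?*

We show that it can, up to constants, when the noise is bounded in operator norm by $\Gamma$. Let $s_i^2$ be the eigenvalues of the covariance, and put $\sigma^2=\sum_i s_i^2$ and $\nu=\sum_i s_i$. Our contributions are as follows.

- We introduce **F**iltered **I**mportance **SA**mpling (FISA). It makes one pass over $J$ i.i.d. noise samples, stores $O(r(m+n))$ numbers, computes no SVD, and needs no knowledge of the spectrum. Its variance is at most a constant times
$$\sigma^2+\frac{\nu^2}{r}+\frac mr\sum_{i}\min\Big\{s_i^2,\frac{\Gamma^2}{J}\Big\}\qquad\text{(Theorem 3.1).}$$
- All three terms are necessary in the worst case, for every spectral profile, every $r$ and every $J$, even with unlimited memory (Theorem 4.1). In this minimax sense, extra memory improves subspace selection by at most a constant factor.
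- SGD with FISA has leading complexity $O(L\Delta(\sigma^2+\nu^2/r)\epsilon^{-4})$, even if the covariance changes arbitrarily with the weights (Theorem 3.4). When $\nu^2=O(r\sigma^2)$, this is the leading complexity of full-rank SGD.
- For small $\epsilon$ and sufficiently large $n$, no method based on left sketches of average rank $r$ is faster by more than a constant. Data-independent selection can lose a factor of order $m/r$ (Theorem 4.2).

**Roadmap.** Section 2 defines the sampling problem. Section 3 presents FISA and its guarantees, and Section 4 gives the lower bounds. Section 5 discusses related work and Section 6 concludes. Proofs are in Appendix A and limitations in Appendix B.

## 2 Preliminaries

The weights of a layer form a matrix $x\in\mathbb R^{m\times n}$, with $1\le r\le m\le n$. We write $\|\cdot\|$ for the operator norm of a matrix and the Euclidean norm of a vector. Memory is counted in real numbers, excluding the weights and the workspace of the gradient oracle.

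**Lazy low-rank updates.** In each period the optimizer fixes $W\in\mathbb R^{m\times r}$, accumulates sketches $W^\top G$ of fresh minibatch gradients, and lifts the result by $W$. It thus replaces $G$ by $AG$, where $A=WW^\top$. The column lengths of $W$ carry the importance weights.

**Samplers.** Let $N\in\mathbb R^{m\times n}$ be random, let $C=\mathbb E[NN^\top]$, and let $s_1\ge\dots\ge s_m$ be the eigenvalues of $C^{1/2}$. A *$J$-sample sampler* reads at most $J$ independent copies of $N$ and outputs $W$. It *covers* the law of $N$ if $\mathbb E[A]\succeq I$. This rules out a frozen subspace and fixes the scale of $A$. Its *variance* on a fresh copy $N'$ is
$$\mathcal V=\mathbb E\|AN'\|_F^2=\mathbb E\operatorname{tr}(CA^2).$$

**Spectral profiles.** For $\Gamma\ge v_1\ge\dots\ge v_m\ge0$, let $\mathcal P(v,\Gamma)$ be the set of laws with $\|N\|\le\Gamma$ almost surely and $s_i\le v_i$ for all $i$. The eigenvectors are unrestricted. For $J\ge1$, define
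$$\Phi_J(v)=\sum_i v_i^2+\frac1r\Big(\sum_i v_i\Big)^2+\frac mr\sum_i\min\Big\{v_i^2,\frac{\Gamma^2}{J}\Big\}.$$

## 3 Methodology

### 3.1 The Memory Cost of Importance Sampling

Suppose $C\succ0$ is known. Draw $r$ eigenvectors independently with probabilities $\pi_i$, and scale each by $(r\pi_i)^{-1/2}$. Then $\mathbb EA=I$ and
$$\mathcal V=\Big(1-\frac1r\Big)\sigma^2+\frac1r\sum_i\frac{s_i^2}{\pi_i}.$$
The last term is minimized by $\pi_i\propto s_i$, the analogue of SARA's weights, and then equals $\nu^2/r$. Uniform sampling gives $m\sigma^2/r$. So does $\pi_i\propto s_i^2$, which is the weighting that raw noise samples provide.

Storing a dominant subspace does not close this gap. Suppose $k$ of the $s_i$ equal $1$, the rest are negligible, and $r\ll k\ll m$. Keeping the top $r$ directions and sampling the others uniformly has variance about $mk/r$, whereas the optimum is about $k^2/r$. An optimal sampler must distinguish a $k$-dimensional subspace from its complement, and a basis for that subspace takes $mk$ numbers.

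### 3.2 FISA: Filtered Importance Sampling

FISA filters random vectors through the noise instead of storing a basis. Put $\Xi=N/\Gamma$. Applying $I-\Xi\Xi^\top$ about $u$ times, with fresh samples, damps the directions with $s_i^2\gg\Gamma^2/u$. Injecting Gaussian combinations of the columns of $\Xi$ for $u$ steps mainly fills the directions with $s_i^2\gtrsim\Gamma^2/u$. Doing both produces a vector associated with the band $s_i\approx\Gamma/\sqrt u$, and we give it weight $u^{-1/2}$. The bands are inexact, but their covariances telescope, so every direction is covered.

**Algorithm 1: FISA$(\Gamma,J,r)$.**

1. Let $\Lambda$ be the largest integer with $3(2^\Lambda-1)\le J$. Set $a_\ell=2^{-\ell/2}$ for $\ell<\Lambda$, and $a_\Lambda=0$.
2. For $\ell=0,\dots,\Lambda$, compute $Y_\ell\in\mathbb R^{m\times r}$ as follows. Every update uses a fresh $\Xi$.
   - *Inject.* If $\ell<\Lambda$, start from $Y=0$ and repeat $2^\ell$ times
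   $$Y\leftarrow Y-\Xi(\Xi^\top Y-Z),$$
   with a fresh standard Gaussian $Z\in\mathbb R^{n\times r}$. If $\ell=\Lambda$, take $Y$ standard Gaussian instead.
   - *Damp.* Repeat $2^\ell-1$ times $Y\leftarrow Y-\Xi\Xi^\top Y$. Call the result $Y_\ell$.
3. Independently for each $i\in[r]$, let $y_\ell$ be column $i$ of $Y_\ell$, and put
$$\omega_1=\sum_\ell a_\ell\|y_\ell\|^2,\qquad \omega_2=\sum_\ell\|y_\ell\|^2,\qquad q_\ell=\frac{\|y_\ell\|^2}{2}\Big(\frac{a_\ell}{\omega_1}+\frac1{\omega_2}\Big).$$
With probability $q_\ell$, set $w_i=y_\ell/\sqrt{q_\ell}$. A fraction with zero denominator is read as $0$, and any unused probability gives $w_i=0$.
4. Return $W=\sqrt{2/r}\,[w_1,\dots,w_r]$.

Step 3 runs alongside Step 2 by reservoir sampling [8]. For each column, a fair coin chooses between the weights $a_\ell\|y_\ell\|^2$ and $\|y_\ell\|^2$. A new vector replaces the stored candidate with probability equal to its weight divided by the running total. Only the current $Y$, the $r$ candidates, $O(r)$ scalars and an $n\times r$ workspace are kept.

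**Theorem 3.1 (Variance of FISA, see Appendix A.1 for proof).** *Let $\|N\|\le\Gamma$ almost surely and $J\ge1$. FISA reads at most $J$ samples, each through one left and one right product of width $r$, and uses $O(r(m+n))$ memory. Its output satisfies*
$$I\preceq\mathbb EA\preceq2I,\qquad \mathbb EA^2\preceq40\,\frac mr\,I,\qquad \mathcal V\le c_1\Phi_J(s),$$
*where $c_1$ is an absolute constant.*

Since $\min\{s_i^2,\Gamma^2/J\}\le s_i\Gamma/\sqrt J$, any $J\ge(m\Gamma/\nu)^2$ gives $\mathcal V=O(\sigma^2+\nu^2/r)$. By Theorem 4.1(a), this is within a constant of every covering sampler for the same law, including one that knows $C$.

### 3.3 Provable Convergence of FISA

**Assumption 3.2 (Smoothness).** The gradient of $f:\mathbb R^{m\times n}\to\mathbb R$ is $L$-Lipschitz in Frobenius norm, and $f(x^{(0)})-\inf f\le\Delta$.

**Assumption 3.3 (Centered, bounded noise).** A fresh minibatch at $x$ gives $G=\nabla f(x)+N$, with $\mathbb EN=0$ and $\|N\|\le\Gamma$ almost surely. The covariance $C(x)=\mathbb E[NN^\top]$ satisfies $\operatorname{tr}C(x)\le\sigma^2$ and $\operatorname{tr}C(x)^{1/2}\le\nu$.

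The bounded-noise assumption of [4] implies Assumption 3.3 with $\Gamma=\sigma$ and $\nu=\sqrt m\,\sigma$. We require no lower bound on inclusion probabilities and no continuity of $C(x)$.

**Algorithm 2: FISA-SGD.** For $k=0,\dots,K-1$:

1. Run FISA$(\sqrt2\,\Gamma,J,r)$ on samples $(G-G')/\sqrt2$, where $G,G'$ are fresh minibatch gradients at $x^{(k)}$.
2. Average $W^\top G$ over $\tau$ further minibatches at $x^{(k)}$, obtaining $R\in\mathbb R^{r\times n}$.
3. Set $x^{(k+1)}=x^{(k)}-\eta WR$.

The output is $\hat x=x^{(k)}$ for a uniform index $k\in\{0,\dots,K-1\}$ drawn in advance.

**Theorem 3.4 (Convergence complexity, see Appendix A.2 for proof).** *Let Assumptions 3.2–3.3 hold and $\epsilon^2\le L\Delta$. For every $J\ge1$, there are $\eta,\tau,K$ such that FISA-SGD uses $O(r(m+n))$ memory and attains $\mathbb E\|\nabla f(\hat x)\|_F^2\le\epsilon^2$ with*
$$T=O\left(\frac{L\Delta}{\epsilon^4}\Big(\sigma^2+\frac{\nu^2}r+\frac mr\min\Big\{\sigma^2,\frac{\Gamma\nu}{\sqrt J}\Big\}\Big)+\frac{mJ}{r}\,\frac{L\Delta}{\epsilon^2}\right)$$
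*minibatches. In particular, $J=1+\lfloor(\Gamma\nu/\epsilon^2)^{2/3}\rfloor$ gives*
$$T=O\left(\frac{L\Delta(\sigma^2+\nu^2/r)}{\epsilon^4}+\frac mr\,\frac{L\Delta(\Gamma\nu)^{2/3}}{\epsilon^{10/3}}+\frac mr\,\frac{L\Delta}{\epsilon^2}\right).\tag{1}$$

We may assume $\nu\le m\Gamma$. The first term of (1) then dominates whenever
$$\epsilon^2\le\frac{\nu^4}{m^3\Gamma^2}.\tag{2}$$

For several layers, run one sampler per layer on the same minibatches. If $f$ is jointly $L$-smooth, the same proof applies, with the variances summed over layers and the largest $m/r$ used in the step size.

## 4 Optimality

### 4.1 Optimality Among Samplers

**Theorem 4.1 (Lower bound for samplers, see Appendix A.3 for proof).** *The following hold with no restriction on memory or computation.*

*(a) A sampler that covers a given law has $\mathcal V\ge\max\{\sum_is_i^2,\ (\sum_is_i)^2/r\}$ on that law.*

*(b) A $J$-sample sampler that covers every law in $\mathcal P(v,\Gamma)$ has $\mathcal V\ge\Phi_J(v)/6$ on some centered law in $\mathcal P(v,\Gamma)$.*

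The function $\Phi_J$ is increasing in each $v_i$. Theorems 3.1 and 4.1 therefore give our main conclusion: **the minimax variance over $\mathcal P(v,\Gamma)$ is $\Theta(\Phi_J(v))$, and one algorithm attains it for all $v$ in low-rank memory.**

At $J=1$, the bound is of order $(m/r)\sum_iv_i^2$. So no covering rule based on a single sample, including a reweighted SARA, beats uniform sampling by more than a constant in the worst case.

The budget $(m\Gamma/\nu)^2$ is also of the right order. Take $k=m/\kappa\ge r$ entries of $v$ equal to $\Gamma/\sqrt J$ and the rest zero, and let $\nu=\sum_iv_i$. Then $J=(m\Gamma/\nu)^2/\kappa^2$, and every sampler loses a factor $\Omega(\kappa)$ against the known-covariance optimum.

### 4.2 Optimality Among Optimizers

A *sketched method* runs for $T$ steps from $x^{(0)}=0$. At step $t$ it chooses a point $x_t$ and a matrix $P_t\in\mathbb R^{m\times r_t}$. It receives $f(x_t)$ and $P_t^\top G_t$, where $G_t$ is a fresh minibatch gradient at $x_t$. It may then request up to $2m$ products $G_{t'}q$, with $t'\le t$ and $q\in\mathbb R^n$. Its memory, updates and output are unrestricted.

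This model contains FISA-SGD and GoLore. It also contains GaLore and SARA, whose refresh steps have $r_t=m$. Their average rank is $O(r)$ when the refresh period is at least $m/r$.

For an $m\times m$ matrix $V\succeq0$, say that a method *solves $V$* if $\mathbb E\|\nabla f(\hat x)\|_F^2\le\epsilon^2$ for every $f$ satisfying Assumption 3.2 and every centered noise with $NN^\top\preceq V^2$ almost surely. The method may know $V$.

**Theorem 4.2 (Lower bound for optimizers, see Appendix A.4 for proof).** *There is an absolute constant $c>0$ with the following property. Let $V\neq0$ have eigenvalues $v_1\ge\dots\ge v_m$, let $\epsilon^2\le cL\Delta$, and let $n$ be sufficiently large in terms of $m$, $T$ and $L\Delta/\epsilon^2$.*

*(a) If a sketched method always has $\sum_tr_t\le rT$ and solves $V$, then*
$$T\ge c\,L\Delta\big(\|V\|_F^2+(\operatorname{tr}V)^2/r\big)\epsilon^{-4}.$$

*(b) Let $V\succ0$. Suppose a method solves every orthogonal conjugate of $V$ with $r_t=r$, drawing $(P_t)_{t\le T}$ in advance from a law that does not depend on the conjugate. Then, for every $k$ with $2r+2\le k\le m$,*
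$$T\ge c\,\frac mr\,k v_k^2\,L\Delta\,\epsilon^{-4}.$$

These instances satisfy Assumption 3.3 with $\sigma=\|V\|_F$, $\nu=\operatorname{tr}V$ and $\Gamma=\|V\|$. Under (2), FISA-SGD therefore matches (a) while knowing only these three numbers about $V$.

For a separation, take $2r+2$ eigenvalues equal to $1$ and the rest equal to $1/m$. Under (2), FISA-SGD needs $O(L\Delta\sigma^2/\epsilon^4)$ minibatches, like full-rank SGD. Every data-independent choice of subspaces needs $\Omega((m/r)L\Delta\sigma^2/\epsilon^4)$.

## 5 Related Work

**Importance Sampling of Subspaces.** Sampling in proportion to standard deviation goes back to Neyman [9]. The matrix versions in [5, 6, 7] are the closest earlier results. The known-covariance optimum belongs to [7], and Theorem 4.1(a) is a short constant-factor version of their bound. Our contribution is to attain this order in low-rank memory and to determine the price of having only $J$ samples.

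**Memory-Efficient Covariance Tracking.** Online subspace descent [10] and Ori [11] track leading directions. Sketchy [12] stores a low-rank covariance sketch and treats the remainder isotropically. DRAM [13] combines principal and random subspaces. Section 3.1 shows the cost of a head-plus-uniform design in our problem when many more than $r$ directions are noisy.

**Iterative Filtering.** The update in FISA is the least-mean-squares recursion [14], run on Gaussian labels. Its telescoping identity is related to the Parseval identity for the Kaczmarz algorithm [15]. The second-moment operator in our proof is standard in the analysis of SGD [16]. Regression iterations have also been used to apply spectral filters [17] and to sample Gaussian posteriors [18].

**Lower Bounds.** Our hard objective adapts the chain and soft projection of Carmon et al. [19] and Arjevani et al. [20], with Gaussian noise in place of rare revelations. The information count resembles the Gill–Massar bound [21]. Acharya et al. [22] study when adaptive processing of gradients helps in convex optimization. Matrix bounds on the noise also appear in the analysis of ASGO [23].

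## 6 Conclusion

For bounded noise, we determined the minimax variance of subspace selection up to constants, for every spectral profile, rank and sample budget. FISA attains it without storing a covariance or an eigenbasis. The resulting optimizer has the optimal complexity for small $\epsilon$ on sufficiently wide layers. This supports the proposal of [4] in a precise form: weighting directions by singular values can provably beat random selection, and it can be done in low-rank memory.

## Appendix A. Proof Details

### A.1 Proof of Theorem 3.1

Let $S=\Xi\Xi^\top$ and $M=I-S$, so that $0\preceq S,M\preceq I$. Let $B=\mathbb ES=C/\Gamma^2$, with eigenvalues $\beta_i=s_i^2/\Gamma^2$. In this subsection $\sigma^2=\sum_is_i^2$ and $\nu=\sum_is_i$. Define
$$\mathcal T(X)=\mathbb E[MXM],\qquad h(u)=\sum_i\min\{1,u\beta_i\}.$$
The map $\mathcal T$ preserves the semidefinite order and is self-adjoint for the trace inner product.

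**Lemma A.1 (Telescoping).** *For every integer $u\ge0$,*
$$\tfrac12I\preceq\sum_{j<u}\mathcal T^j(B)+\mathcal T^u(I)\preceq I.\tag{3}$$
*For $u\ge1$,*
$$\sum_{j<u}\operatorname{tr}\mathcal T^j(B)\le2h(u),\qquad \operatorname{tr}\big(B\,\mathcal T^{u-1}(I)\big)\le\frac{2h(u)}u.\tag{4}$$
*Moreover, $\sum_{\ell\ge0}2^{-\ell/2}h(2^\ell)\le7\nu/\Gamma$.*

*Proof.* Since $S\preceq I-M^2\preceq2S$, we have $B\preceq I-\mathcal T(I)\preceq2B$. Applying $\mathcal T^j$ and summing over $j<u$ gives
$$\sum_{j<u}\mathcal T^j(B)\preceq I-\mathcal T^u(I)\preceq2\sum_{j<u}\mathcal T^j(B).$$
This proves (3).

If $Q$ is a product of $u$ independent copies of $M$, then
$$\mathcal T^u(I)=\mathbb E[QQ^\top]\succeq(\mathbb EQ)(\mathbb EQ)^\top=(I-B)^{2u}.$$
Hence $\operatorname{tr}(I-\mathcal T^u(I))\le\sum_i\min\{1,2u\beta_i\}\le2h(u)$, which gives the first bound in (4). The terms $\operatorname{tr}\mathcal T^j(B)=\operatorname{tr}(B\mathcal T^j(I))$ are nonincreasing in $j$, because $\mathcal T(I)\preceq I$. This gives the second bound.

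Finally, for $\beta>0$ and $t_\ell=\sqrt{2^\ell\beta}$,
$$\sum_\ell2^{-\ell/2}\min\{1,2^\ell\beta\}=\sqrt\beta\sum_\ell\min\{t_\ell,1/t_\ell\}\le\frac{2\sqrt\beta}{1-2^{-1/2}}\le7\sqrt\beta.$$
Sum this over the eigenvalues. ∎

**Sample count.** FISA uses $\sum_{\ell<\Lambda}(2^{\ell+1}-1)+2^\Lambda-1\le3(2^\Lambda-1)\le J$ samples. Maximality of $\Lambda$ gives $2^\Lambda\ge J/6$.

**Law of the levels.** Condition on the noise samples. After injection, the columns at level $\ell$ are i.i.d. $\mathcal N(0,H_\ell)$. Here $H_\Lambda=I$, and for $\ell<\Lambda$ the matrix $H_\ell$ arises from $0$ by the recursion $H\leftarrow MHM+S$. Since $M^2+S\preceq I$, we always have $H_\ell\preceq I$.

After damping, the covariance is $\Sigma_\ell=Q_\ell H_\ell Q_\ell^\top$, where $Q_\ell$ is a product of $2^\ell-1$ copies of $M$. Thus
$$\Sigma_\ell\preceq Q_\ell Q_\ell^\top\preceq I,\qquad\operatorname{tr}\Sigma_\ell\le\operatorname{tr}H_\ell.\tag{5}$$
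Unconditionally, different levels are independent, and $Q_\ell$ is independent of $H_\ell$. Taking expectations,
$$\mathbb E\Sigma_\ell=\sum_{j=2^\ell-1}^{2^{\ell+1}-2}\mathcal T^j(B)\quad(\ell<\Lambda),\qquad\mathbb E\Sigma_\Lambda=\mathcal T^{2^\Lambda-1}(I).$$
The index ranges partition $\{0,\dots,2^\Lambda-2\}$. So (3) shows that $\Sigma=\sum_\ell\Sigma_\ell$ satisfies $\frac12I\preceq\mathbb E\Sigma\preceq I$. Also, (4) gives
$$\mathbb E\operatorname{tr}H_\ell\le2h(2^\ell)\quad(\ell<\Lambda),\qquad e_\ell:=\mathbb E\operatorname{tr}(CQ_\ell Q_\ell^\top)\le\frac{2\Gamma^2h(2^\ell)}{2^\ell}\quad(\ell\le\Lambda).\tag{6}$$

**Coverage.** Put $X_i=w_iw_i^\top$. Given the vectors $y_\ell$, its mean is $\sum_\ell y_\ell y_\ell^\top$. Given only the noise samples, the $X_i$ are therefore i.i.d. with mean $\Sigma$. Since $A=\frac2r\sum_iX_i$, we get $I\preceq\mathbb EA\preceq2I$.

**Second moment.** Independence of the levels and (5) give
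$$\mathbb E\Sigma^2\preceq(\mathbb E\Sigma)^2+\sum_\ell\mathbb E\Sigma_\ell^2\preceq I+\mathbb E\Sigma\preceq2I.$$
Consequently,
$$\mathbb EA^2\preceq8I+\frac4r\,\mathbb EX_1^2,\qquad\mathbb EX_1^2=\sum_\ell\mathbb E\Big[\frac{\|y_\ell\|^2}{q_\ell}\,y_\ell y_\ell^\top\Big],\tag{7}$$
where zero vectors are omitted. By the definition of $q_\ell$, the ratio $\|y_\ell\|^2/q_\ell$ is at most $2\omega_2$. For $\ell<\Lambda$ it is also at most $2\omega_1/a_\ell$.

For $y\sim\mathcal N(0,\Sigma')$, the Gaussian fourth-moment formula gives
$$\mathbb E[\|y\|^2yy^\top]=(\operatorname{tr}\Sigma')\Sigma'+2\Sigma'^2\preceq3(\operatorname{tr}\Sigma')\Sigma'.\tag{8}$$
Use (8) for level $\ell$ and independence for the other levels. Since $\operatorname{tr}\Sigma_\ell\le m$ and $\operatorname{tr}\mathbb E\Sigma\le m$,
$$\mathbb E[\omega_2\,y_\ell y_\ell^\top]\preceq4m\,\mathbb E\Sigma_\ell.\tag{9}$$
Hence $\mathbb EX_1^2\preceq8mI$, and $\mathbb EA^2\preceq40(m/r)I$.

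**Variance.** We bound the contribution of each level to $\operatorname{tr}(C\,\mathbb EX_1^2)$. By (9) and (6), level $\Lambda$ contributes at most
$$8me_\Lambda\le16m\sum_i\min\{s_i^2,\Gamma^22^{-\Lambda}\}\le96m\sum_i\min\{s_i^2,\Gamma^2/J\}.$$

For $\ell,\ell'<\Lambda$, we claim that
$$\mathbb E\big[\|y_{\ell'}\|^2\,y_\ell^\top Cy_\ell\big]\le6h(2^{\ell'})\,e_\ell.$$
For $\ell'\ne\ell$, this follows from independence, (5) and (6). For $\ell'=\ell$, (8) and (5) bound the left side by $3\,\mathbb E[\operatorname{tr}H_\ell\cdot\operatorname{tr}(CQ_\ell Q_\ell^\top)]$. The two factors come from the injection and damping phases respectively, so they are independent, and (6) applies.

Put $g_\ell=a_\ell h(2^\ell)$ and $g=\sum_{\ell<\Lambda}g_\ell\le7\nu/\Gamma$. Level $\ell<\Lambda$ contributes at most
$$\frac2{a_\ell}\,\mathbb E[\omega_1\,y_\ell^\top Cy_\ell]\le\frac{12g\,e_\ell}{a_\ell}\le24\Gamma^2g\,g_\ell.$$
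These contributions sum to at most $24\Gamma^2g^2\le1176\nu^2$. By (7),
$$\mathcal V\le8\sigma^2+4704\,\frac{\nu^2}r+384\,\frac mr\sum_i\min\{s_i^2,\Gamma^2/J\}.$$
Thus $c_1=4704$ suffices. ∎

### A.2 Proof of Theorem 3.4

At a fixed $x$, the matrix $(G-G')/\sqrt2$ has covariance $C(x)$ and norm at most $\sqrt2\,\Gamma$. Theorem 3.1 gives
$$\mathbb E\operatorname{tr}(C(x)A^2)\le\bar{\mathcal V}:=2c_1\Big(\sigma^2+\frac{\nu^2}r+\frac mr\min\Big\{\sigma^2,\frac{\Gamma\nu}{\sqrt J}\Big\}\Big).$$
The $\tau$ later minibatches are independent of $A$. Conditioning on $x=x^{(k)}$ and using smoothness,
$$\mathbb Ef(x^{(k+1)})\le f(x)-\eta\|\nabla f(x)\|_F^2+\frac{L\eta^2}2\Big(\frac{40m}r\|\nabla f(x)\|_F^2+\frac{\bar{\mathcal V}}\tau\Big).$$
Take $\eta=r/(40mL)$ and sum over $k$ to obtain
$$\mathbb E\|\nabla f(\hat x)\|_F^2\le\frac{80mL\Delta}{rK}+\frac{r\bar{\mathcal V}}{40m\tau}.$$
The right side is at most $\epsilon^2$ for
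$$K=\Big\lceil\frac{160mL\Delta}{r\epsilon^2}\Big\rceil,\qquad\tau=1+\Big\lfloor\frac{r\bar{\mathcal V}}{20m\epsilon^2}\Big\rfloor.$$
The number of minibatches is at most $K(2J+\tau)$, which is the stated bound. Substituting the stated $J$ gives (1). ∎

### A.3 Proof of Theorem 4.1

**Part (a).** We have $\mathbb EA^2\succeq(\mathbb EA)^2\succeq I$, so $\mathcal V\ge\operatorname{tr}C$. Since $C^{1/2}A$ has rank at most $r$,
$$\operatorname{tr}C^{1/2}\le\mathbb E\operatorname{tr}(C^{1/2}A)\le\sqrt r\;\mathbb E\|C^{1/2}A\|_F\le\sqrt{r\mathcal V}.$$

**Part (b).** Apply (a) to $N=\pm[\operatorname{diag}(v),0]$ with a uniform sign. On this law, $\mathcal V$ is at least each of the first two terms of $\Phi_J(v)$.

For the third term, let $A_0$ be the output when every sample is zero. The zero law belongs to $\mathcal P(v,\Gamma)$, so $\mathbb EA_0\succeq I$. As $A_0$ has rank at most $r$,
$$\mathbb E\operatorname{tr}A_0^2\ge(\mathbb E\operatorname{tr}A_0)^2/r\ge m^2/r.$$

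Put $p=1/(2J)$ and $\tilde v_i=\min\{v_i,\Gamma\sqrt p\}$. For an orthogonal $O$, let
$$N=\xi\,p^{-1/2}[O\operatorname{diag}(\tilde v),0],$$
where $\xi=\pm1$ with probability $p/2$ each, and $\xi=0$ otherwise. This law is centered and lies in $\mathcal P(v,\Gamma)$. With probability at least $1/2$, all $J$ samples vanish, and the output is then distributed as $A_0$.

For Haar-distributed $O$, the covariance averages to $(\sum_i\tilde v_i^2/m)I$. So some $O$ has
$$\mathcal V\ge\frac m{2r}\sum_i\tilde v_i^2\ge\frac m{4r}\sum_i\min\{v_i^2,\Gamma^2/J\}.$$
On the worse of the two laws, $\Phi_J(v)\le(1+1+4)\mathcal V$. ∎

### A.4 Proof of Theorem 4.2

**Lemma A.2 (A chain with hidden matrices).** *Let $U_1,\dots,U_K\in\mathbb R^{m\times d}$ have Frobenius norms in $[0.9,1.1]$. Fix a smooth nondecreasing $\psi$ with $\psi=0$ on $(-\infty,\frac1{16}]$ and $\psi=1$ on $[\frac18,\infty)$. For $x=(x_{[1]},\dots,x_{[K]})$, put*
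$$\rho(y)=\frac y{\sqrt{1+\|y\|_F^2}},\qquad z_0=1,\qquad z_j=\langle U_j,\rho(x_{[j]})\rangle,$$
$$F(x)=\sum_{j=1}^K\Big(\tfrac12\|x_{[j]}\|_F^2-\psi(z_{j-1})(2+z_j)\Big).$$
*Then $F$ is $L_0$-smooth for an absolute constant $L_0$, and $F(0)-\inf F\le4K$. If some $z_j<\frac18$, then $\|\nabla F(x)\|_F\ge\frac14$.*

*Proof.* We have $|z_j|\le1.1$, which gives the bound on $F(0)-\inf F$. The first two derivatives of $\rho$ and $\psi$ are bounded by absolute constants. The Hessian of $F$ is therefore block tridiagonal with bounded blocks, which gives smoothness.

Write $y=x_{[j]}$ and $\gamma=(1+\|y\|_F^2)^{-1/2}$. The $j$-th block of the gradient is
$$g=y-b\gamma\big(U_j-z_j\rho(y)\big),\qquad b=\psi(z_{j-1})+\psi'(z_j)(2+z_{j+1}),\tag{10}$$
where the last summand is absent for $j=K$. Take the first $j$ with $z_j<\frac18$, so that $b\ge1$. If $y=0$, then $\|g\|_F\ge0.9$. Otherwise write $U_j=ae+U_\perp$, with $e=y/\|y\|_F$ and $U_\perp\perp e$. Then
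$$g=(\|y\|_F-b\gamma^3a)\,e-b\gamma U_\perp.$$

*Case $a\le\|U_\perp\|_F$.* Adding the two components gives $\sqrt2\|g\|_F\ge\|y\|_F$. We also have $\sqrt2\|g\|_F\ge\gamma^3\|U_j\|_F$: use both components if $a\le0$, and the second alone if $a>0$. If $\|y\|_F\le\frac12$, then $\gamma^3\|U_j\|_F>\frac12$. In either event $\|g\|_F\ge1/(2\sqrt2)$.

*Case $a>\|U_\perp\|_F$.* Here $a>0.63$, so $\|\rho(y)\|_F=z_j/a<\frac15$. Thus $\gamma^3>0.94$ and $\|y\|_F<0.21$. It follows that $\|g\|_F\ge0.94\cdot0.63-0.21>\frac14$. ∎

Let $D\succeq0$ have trace $1$ and range contained in the range of $V$. Let $V^+$ be the pseudoinverse of $V$. For a sketch $P$, let the columns of $O_P$ be an orthonormal basis of the range of $VP$, and define
$$\mathcal I(P)=\|O_P^\top V^+D\|_F^2.$$

**Lemma A.3 (Information budget).** *Under the hypotheses on $\epsilon$ and $n$ in Theorem 4.2, a method that solves $V$ satisfies*
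$$\mathbb E\sum_{t\le T}\mathcal I(P_t)\ge c'L\Delta/\epsilon^4$$
*in the Gaussian experiment below, for an absolute constant $c'>0$.*

*Proof.* **The instance.** Let $K=\lfloor L\Delta/(256L_0\epsilon^2)\rfloor$, which is positive when $c$ is small. Let $d=\lfloor n/K\rfloor$, and ignore the leftover columns. Put $\lambda=8\epsilon L_0/L$ and
$$f(x)=(L\lambda^2/L_0)\,F(x/\lambda).$$
This $f$ satisfies Assumption 3.2, and $\nabla f(x)=8\epsilon\,\nabla F(x/\lambda)$. From now on we measure query points in units of $\lambda$.

The *frontier* of a point is
$$j(x)=1+\max\{j\in\{0,\dots,K\}:z_j>\tfrac1{16}\}.$$
Write $j_t=j(x_t)$. If $j_t\le K$, the oracle adds $VZ_t/\sqrt{2d}$ to block $j_t$, where $Z_t\in\mathbb R^{m\times d}$ is standard Gaussian. It adds nothing if $Z_tZ_t^\top\preceq2dI$ fails. This noise is centered and satisfies $NN^\top\preceq V^2$.

In the *Gaussian experiment*, the noise is not truncated, and all columns of all $U_j$ are drawn independently from $\mathcal N(0,D/d)$. As $d\to\infty$, with probability $1-o(1)$ the $U_j$ satisfy the norm condition and no truncation would have occurred. All $o(1)$ terms are uniform over $V$, $D$ and the method. By Markov's inequality and Lemma A.2, the output has $j(\hat x)=K+1$ with probability at least $\frac34-o(1)$.

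**An observer who knows more.** By (10), gradient blocks beyond the frontier depend only on $x_t$. Blocks before the frontier depend only on $x_t$, the $z_j$, and the $U_j$ with $j<j_t$. The frontier block of $G_t$ is
$$E_t-b_tU_{j_t}+VZ_t/\sqrt{2d},\qquad0\le b_t\le8\epsilon,$$
where $E_t$ and $b_t$ are determined by $x_t$ and the $z_j$.

Condition on the method's random seed, and set $x_{T+1}=\hat x$. In round $t\le T+1$, an observer makes the following measurements in order.

1. It measures $z_1,\dots,z_K$ at $x_t$.
2. It *opens* every block $j<j_t$, measuring all of $U_j$.
3. If $t\le T$, it measures $P_t^\top(-b_tU_{j_t}+VZ_t/\sqrt{2d})$. For each request $G_{t'}q$, it measures $U_{j_{t'}}q'$ and $Z_{t'}q'$, where $q'$ is the part of $q$ in block $j_{t'}$. Measurements that refer to block $K+1$ are skipped.

These measurements determine all replies to the method. Each is an adaptively chosen linear functional of a Gaussian family. By induction on the measurements, the posterior is the Gaussian posterior obtained by treating the realized functionals as fixed.

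Let $\theta_j$ be the round in which block $j$ is opened, or $T+1$ if it is never opened. Stop the observer just after step 1 of round $\theta_j$, which is a stopping time. Let $\mu_{j'}$ be the posterior mean of $U_{j'}$ at that time. Then $\mathbb E\|\mu_{j'}\|_F^2$ equals the expected *explained variance* of $U_{j'}$, meaning the trace of its prior covariance minus the trace of its posterior covariance.

**The explained variance.** Fix the realized functionals and a block $j'\ge j$. This block has not been opened. Let $\mathcal R\subseteq\mathbb R^d$ be spanned by the rows of the queries in this block and by the relevant vectors $q'$. Then $\dim\mathcal R\le3m(T+1)$.

Reveal $U_{j'}$ and the associated noise matrices completely on $\mathcal R$, which can only increase the explained variance. By rotation invariance, we may take $\mathcal R$ to be a coordinate subspace. Its columns contribute at most $\dim\mathcal R/d=o(1)$. For $j'>j$, nothing else has been measured.

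For $j'=j$, the remaining columns are independent. Each such column $u\sim\mathcal N(0,D/d)$ is observed only in the rounds $t<\theta_j$ with $j_t=j$. Since $u=VV^+u$, the observation in round $t$ is equivalent to
$$O_{P_t}^\top\big(-b_tV^+u+\zeta_t/\sqrt{2d}\big),\qquad\zeta_t\sim\mathcal N(0,I).$$
The stacked observations have covariance at least $I/(2d)$. Their cross-covariance with $u$ has blocks $-b_tO_{P_t}^\top V^+D/d$. By the Gaussian regression formula, they explain variance at most $(2/d)\sum_tb_t^2\,\mathcal I(P_t)$. Summing over the columns,
$$\mathbb E\|\mu_j\|_F^2\le128\epsilon^2\,\mathbb E\sum_{t\le T:\,j_t=j}\mathcal I(P_t)+o(1),\qquad\mathbb E\|\mu_{j'}\|_F^2=o(1)\quad(j'>j).$$

**Counting opened blocks.** If block $j$ is opened, then $z_{j'}>\frac1{16}$ in round $\theta_j$ for some $j'\ge j$. This value has just been measured, so it equals $\langle\mu_{j'},\rho(x_{\theta_j,[j']})\rangle$. Since $\|\rho\|_F\le1$, we get $\|\mu_{j'}\|_F>\frac1{16}$. By Markov's inequality,
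$$\mathbb P(\text{block }j\text{ is opened})\le2^{15}\epsilon^2\,\mathbb E\sum_{t\le T:\,j_t=j}\mathcal I(P_t)+o(1).$$
Average over the seed and sum over $j$. With probability at least $\frac34-o(1)$, all $K$ blocks are opened. For large $d$, this gives $\mathbb E\sum_t\mathcal I(P_t)\ge K/(2^{16}\epsilon^2)$, which proves the lemma. ∎

**Part (a).** The choice $D=V^2/\|V\|_F^2$ gives $\mathcal I(P_t)\le1/\|V\|_F^2$. The choice $D=V/\operatorname{tr}V$ gives $\mathcal I(P_t)\le r_t/(\operatorname{tr}V)^2$. Apply Lemma A.3 with each choice and average the two resulting bounds on $T$.

**Part (b).** Take $D=I/m$. Enlarging the range of $P_t$ only increases $\mathcal I$, so we may assume that $P_t$ has $r$ orthonormal columns. Let $\Pi$ project onto the top $k$ eigenvectors of $V$. Then
$$\mathcal I(P_t)=\frac{\operatorname{tr}\big((P_t^\top V^2P_t)^{-1}\big)}{m^2}\le\frac{\operatorname{tr}\big((P_t^\top\Pi P_t)^{-1}\big)}{m^2v_k^2}.$$

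Now conjugate $V$ by a Haar orthogonal matrix, which is independent of $P_t$. The last trace is distributed as $\operatorname{tr}(X^{-1}(X+X'))$, where $X$ and $X'$ are independent $r\times r$ Wishart matrices with $k$ and $m-k$ degrees of freedom. Since $\mathbb EX^{-1}=I/(k-r-1)$, its mean is
$$\frac{r(m-r-1)}{k-r-1}\le\frac{2rm}k.$$
Lemma A.3 holds for every conjugate. Averaging over conjugates gives $2rT/(mkv_k^2)\ge c'L\Delta/\epsilon^4$. ∎

## Appendix B. Limitations

The results are theoretical, and the constants are not optimized. FISA needs a bound $\Gamma$ on the noise. Reaching the known-covariance optimum can take many samples per refresh. Theorem 4.1 shows that this is unavoidable in the worst case, but benign distributions may need far fewer.

FISA-SGD holds the weights fixed within a period, and we prove nothing about Adam. Its optimality among optimizers is established only under (2) and for sufficiently large $n$. We do not know whether the $\epsilon^{-10/3}$ term in (1) is necessary. Methods that use the full gradient at every step, such as Fira [24], fall outside the rank budget of Theorem 4.2.
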